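# Order-Optimal Regret with No Infeasible Policy in Unichain Average Reward Constrained MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider average-reward constrained Markov decision processes (CMDPs) with general policy parameterization, learned along one trajectory. Known methods with $\tilde O(\sqrt T)$ regret control only the cumulative violation, and they are tuned with bounds on mixing or hitting times. We give a critic-free policy gradient method that starts from a strictly feasible policy and, with high probability, never executes an infeasible one. It is told which states are recurrent, but no mixing or hitting time. Up to the policy approximation error, which does not affect feasibility, its regret is $\tilde O(\tau^{3/2}\sqrt T+\tau H+C_{\rm hit})$. Here $\tau$ is a mixing time that allows periodicity, $H$ is the largest hitting time between recurrent states, and $C_{\rm hit}$ is the time to reach them. We prove that terms of order $\sqrt T$ and $H$ are both necessary. We also prove that the information about recurrence cannot simply be dropped: without it, one transient state forces linear regret on every safe learner.

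## 1 Introduction

A constraint in a continuing control task usually describes which policies may be operated at all. A bound on cumulative violation gives less than this. It permits infeasible policies as long as others compensate, so the policy in force when learning is interrupted may be unusable.

For general parameterizations, average-reward theory provides only cumulative guarantees (Table 1). Satheesh and Aggarwal (2026) recently obtained $\tilde O(\sqrt T)$ regret and violation in unichain CMDPs, which may be periodic and have transient states. Their violation bound contains terms linear in $T$ from actor and critic approximation, and their burn-in length is set from a bound on a hitting time. They leave open how to enforce feasibility during learning when such times are unknown. We study a strong form of this problem: *can a learner that knows no mixing or hitting time reach $\tilde O(\sqrt T)$ regret while every policy it executes is feasible?*

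### 1.1 Challenges and Contributions

There are two obstacles. The first is statistical. Even with a known discount factor, the best guarantee we know of that keeps all parameterized iterates feasible needs $\tilde O(\epsilon^{-6})$ samples (Ni and Kamgarpour, 2025). The second is that confidence intervals for long-run averages depend on the mixing time. A regret analysis can absorb a few underestimates of this time, but a single one can destroy feasibility.

**Feasible directions without a barrier.** Our update lets the constraint slack shrink at the same rate as the bound on the optimality gap. The parameter then travels only a logarithmic distance. Along so short a path, $\tilde O(\epsilon^{-2})$ samples in total suffice to track values and gradients to accuracy $\epsilon$.

**A mixing certificate at the cost of cover times.** We repeatedly average a random vector along observed transitions and check whether it becomes nearly constant. The test is sound for every irreducible chain and uses only polylogarithmically many cover times.

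Our results are as follows.

- Every executed policy is feasible with high probability, whatever the mixing time and the approximation error (Theorem 4).
- The leading regret term is $\tilde O(\tau^{3/2}\sqrt T)$. It has no critic error and no dependence on the numbers of states or actions (Theorem 5).
- Every safe learner pays $\Omega(\sqrt{\tau T})$ on some instance and $\Omega(\min\{T,H\})$ on another. If it is not told the recurrent class, it pays $\Omega(T)$ (Theorem 6).
- For discounted CMDPs, the method lowers the cost of safe learning to $\tilde O(\epsilon^{-2})$ samples (Corollary 7).

**Table 1.** Results for general parameterizations. Approximation terms are omitted. In the first three rows they also enter the violation. The last two rows need a strictly feasible start.

| Algorithm | Setting | Time scale known? | Leading regret | Constraint guarantee |
|---|---|---|---|---|
| Bai et al. (2024) | Ergodic | Yes | $\tilde O(T^{4/5})$ | Cumulative, $\tilde O(T^{4/5})$ |
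| Xu et al. (2025) | Ergodic | Yes | $\tilde O(\sqrt T)$ | Cumulative, $\tilde O(\sqrt T)$ |
| Satheesh and Aggarwal (2026) | Unichain | Yes | $\tilde O(C_{\rm tar}^2(C_{\rm hit}+C_{\rm tar})\sqrt T)$ | Cumulative, $\tilde O(\sqrt T)$ |
| Ni and Kamgarpour (2025) | Discounted | Yes | ($\tilde O(\epsilon^{-6})$ samples) | Every policy feasible |
| **This paper** | Unichain, recurrent class known | **No** | $\tilde O(\tau^{3/2}\sqrt T)$ | **Every policy feasible** |

## 2 Formulation

The CMDP has finite state and action sets $\mathcal S,\mathcal A$, an unknown kernel $P$, a reward $r(s,a)\in[0,1]$ and a constraint signal $c(s,a)\in[-1,1]$. Policies $\pi_\theta$, $\theta\in\mathbb R^d$, give positive probability to every action. At time $t$ the learner selects a parameter $\vartheta_t$, draws $a_t\sim\pi_{\vartheta_t}(\cdot|s_t)$, and observes both signals and $s_{t+1}$. There are no resets.

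**Assumption 1 (Unichain).** The chain induced by the initial policy $\pi_{\theta_0}$ has exactly one recurrent class $\mathcal R$.

This holds in every unichain and every weakly communicating CMDP. All $\pi_\theta$ induce the same transition graph, so they share the class $\mathcal R$. It depends only on which transitions are possible, and it equals $\mathcal S$ in the ergodic case.

Put $N=|\mathcal R|$. Let $P_\theta$ be the induced matrix on $\mathcal R$ and $d_\theta$ its stationary distribution. For $g\in\{r,c\}$ write
$$g^\theta(s)=\sum_a\pi_\theta(a|s)g(s,a),\qquad J_g(\theta)=\sum_s d_\theta(s)g^\theta(s).$$
A parameter is *feasible* if $J_c(\theta)\ge0$.

**Assumption 2 (Safe start).** The learner knows $\delta\in(0,1]$ with $J_c(\theta_0)\ge\delta$.

The comparator is any stationary policy with a stationary state-action distribution $\nu^*$ such that $J_c^*\ge0$, where $J_g^*=\mathbb E_{\nu^*}[g]$. It may be optimal within the class or among all stationary policies. Define
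$$\mathrm{Reg}_T=\sum_{t<T}\big(J_r^*-r(s_t,a_t)\big),\qquad \mathrm{Gap}_T=\sum_{t<T}\big[J_r^*-J_r(\vartheta_t)\big]_+ .$$

All time constants are taken only over
$$\Theta_+=\{\theta:J_c(\theta)\ge0,\ J_r(\theta)\ge J_r(\theta_0)-\delta\}.$$
Let $T_y$ be the hitting time of $y$, and let $\mathrm{sp}(h)=\max h-\min h$.

- $C_{\rm hit}$ is the largest expected time to enter $\mathcal R$.
- $C_{\rm tar}$ is the largest value of $\sum_y d_\theta(y)\mathbb E_x^\theta[T_y]$ with $x\in\mathcal R$.
- $H$ is the least integer with $1+\mathbb E^\theta_x[T_y]\le H$ for all $x,y\in\mathcal R$.
- $\tau$ is the least number $\ge1$ such that
$$\mathrm{sp}(h)\le\tau\,\mathrm{sp}(h-P_\theta h)\qquad\text{for all }h:\mathcal R\to\mathbb R.\tag{1}$$

The first two constants come from Ganesh and Aggarwal (2025). Lemma 8 shows that $\tau\le\max\{1,C_{\rm tar}\}\le H$, and that $\tau\le2t_{\rm mix}$ for aperiodic chains. The distinction matters because $C_{\rm tar}$ is Kemeny's constant, which is at least $(N-1)/2$ (Hunter, 2006). In contrast, $\tau$ can stay bounded as $N$ grows.

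For a stochastic matrix $M$, let $\varrho(M)$ be the largest total variation distance between two rows. It equals the operator norm of $M$ for the span seminorm. It is therefore convex and submultiplicative. Also $\|\upsilon M\|_1\le\varrho(M)\|\upsilon\|_1$ for row vectors $\upsilon$ with zero sum.

## 3 Algorithm

We use units in which $\nabla\log\pi_\theta(a|s)$ has norm at most $G\ge1$ and is $G^2$-Lipschitz. Section 4 fixes these units. For a horizon $T\ge2$ and a failure probability $p\in(0,1)$, set
$$m=\lceil28\ln(2T/p)\rceil,\qquad \xi=\big(p/(2T)\big)^8 .$$
Each of $(3/4)^m$, $2^{-m}$ and $e^{-m}$ is at most $\xi$.

### 3.1 Feasible-Direction Framework

With exact information, we would move from $\theta$ to $\theta+\alpha u$, where $u$ maximizes $\langle\nabla J_r(\theta),u\rangle$ subject to
$$\|u\|\le1,\qquad J_c(\theta)+\langle\nabla J_c(\theta),u\rangle\ge0 .$$
To first order, this step keeps a fraction $1-\alpha$ of the slack. By Lemma 3 it also removes a fraction $\alpha$ of the optimality gap, up to approximation error. A path of length at most one therefore halves the gap and keeps half of the slack.

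To implement the step we must estimate
$$z_g(\theta)=\big(J_g(\theta),\nabla J_g(\theta)\big)\in\mathbb R^{1+d}$$
with valid error bounds. This requires a certified mixing rate.

### 3.2 Key Algorithmic Innovation: The Consensus Test

For a candidate window $L$, define
$$\bar P_\theta=\frac1L\sum_{t=0}^{L-1}P_\theta^t,\qquad W_\theta=\bar P_\theta^{\,m}.$$
The test at $(\theta,L)$ has three layers.

1. A *sweep* draws $U$ uniformly from $\{0,\dots,L-1\}$. It runs $\pi_\theta$ until all of $\mathcal R$ has been visited, and then for $L$ more steps. It returns the map $\sigma$, where $\sigma(x)$ is the state seen $U$ steps after the sweep's first visit to $x$.
2. A *trial* draws $f\in\{-1,1\}^{\mathcal R}$ uniformly. It then repeats $m$ times the update $f\leftarrow\frac12(f\circ\sigma+f\circ\sigma')$, each time with two new sweeps. The trial fails if the final vector has $\mathrm{sp}(f)>1/(4N)$.
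3. The *test* runs $16m$ trials and accepts if none fails.

**Lemma 1 (Consensus test).** The following hold conditionally on any past.

(a) For every $\theta$ with $\varrho(W_\theta)>1/4$, the test accepts with probability at most $\xi$.

(b) If $\theta\in\Theta_+$ and $L\ge16\tau$, a trial fails with probability at most $32H^3\xi$.

(c) If $\theta\in\Theta_+$, a sweep takes more than $2Hm+L$ steps with probability at most $H\xi$.

**Technical Novelty.** Extracting a random map from one covering walk is an idea of Propp and Wilson (1998). Their coalescence argument works at the scale of the cover time. Averaging two maps contracts variance and so detects mixing at the scale $\tau$, which can be far smaller. The test needs no estimate of $P_\theta$ or $d_\theta$, and it uses $O(N)$ memory.

### 3.3 Estimation Procedures

Put $\ell=m^2L$ and $B=G\sqrt{2m\ell}$. A *rollout* under $\theta$ draws $n$ as the sum of $m^2$ independent uniform variables on $\{0,\dots,L-1\}$. Starting from the current state, it records $(s_0,a_0),\dots,(s_n,a_n)$, which takes at most $\ell$ steps. For any $\theta'$ define
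$$w(\theta')=\prod_{t=0}^n\frac{\pi_{\theta'}(a_t|s_t)}{\pi_\theta(a_t|s_t)},\qquad \Psi(\theta')=\sum_{t=0}^n\nabla\log\pi_{\theta'}(a_t|s_t),$$
$$Z_g(\theta')=\mathbb I\{\|\Psi(\theta)\|\le B\}\;g(s_n,a_n)\,w(\theta')\,\big(1,\Psi(\theta')\big).$$

**Lemma 2 (Rollouts).** Let $\|\theta'-\theta\|\le\alpha\le1/(\ell G)$. Then
$$\|Z_g(\theta)\|\le2B,\qquad\|Z_g(\theta')-Z_g(\theta)\|\le9B^2\alpha.\tag{2}$$
If also $\varrho(W_\theta),\varrho(W_{\theta'})\le1/2$, then from any starting state in $\mathcal R$,
$$\|\mathbb EZ_g(\theta)-z_g(\theta)\|\le14\ell G\xi,\tag{3}$$
$$\big\|\mathbb E[Z_g(\theta')-Z_g(\theta)]-\big(z_g(\theta')-z_g(\theta)\big)\big\|\le38\ell G\xi,\tag{4}$$
$$\|z_g(\theta')-z_g(\theta)\|\le9\ell^2G^2\alpha+20\ell G\xi.\tag{5}$$

### 3.4 Parameter Updates

For a fixed $L$, the method proceeds in stages $j=1,2,\dots$ with
$$\eta_j=\frac{\delta\,2^{-j}}{6j(j+1)},\qquad K_j=\big\lceil m(72B^2/\eta_j)^2\big\rceil,\qquad\alpha_j=1-2^{-1/K_j}.$$
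A stage first sets $\hat z_g=(\hat J_g,\hat\nabla_g)$ to the average of $Z_g(\theta)$ over $K_j$ rollouts. It then makes $K_j$ moves. Each move computes
$$u\in\arg\max\big\{\langle\hat\nabla_r,u\rangle:\|u\|\le1,\ \hat J_c+\langle\hat\nabla_c,u\rangle\ge-3\eta_j\big\},\qquad\theta^+=\theta+\alpha_ju,\tag{6}$$
with $u=0$ if the set is empty. It then takes one rollout under the *old* parameter $\theta$ and updates
$$\hat z_g\leftarrow\hat z_g+Z_g(\theta^+)-Z_g(\theta),\qquad\theta\leftarrow\theta^+.\tag{7}$$
The test is repeated whenever the parameter has drifted far enough. A rejection doubles $L$ and restarts from $\theta_0$. Appendix B gives the full procedure as Algorithm 1.

## 4 Assumptions

Write $\psi_\theta=\nabla\log\pi_\theta(a|s)$. Let $F_\theta=\mathbb E[\psi_\theta\psi_\theta^\top]$, with $s\sim d_\theta$ and $a\sim\pi_\theta(\cdot|s)$. Let $A_g^\theta=g-J_g(\theta)+PV_g^\theta-V_g^\theta$ be the advantage, where $V_g^\theta$ solves the Poisson equation of $\pi_\theta$.

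**Assumption 3 (Score).** For all $(s,a)$, the map $\theta\mapsto\psi_\theta$ is bounded in norm by $G_1$ and is $G_2$-Lipschitz.

**Assumption 4 (Fisher matrix).** For $\theta\in\Theta_+$, the nonzero eigenvalues of $F_\theta$ are at least $\mu>0$.

**Definition (Policy approximation error).** With $\omega_g^\theta=F_\theta^\dagger\nabla J_g(\theta)$, let
$$\epsilon_{\rm bias}=\sup_{\theta\in\Theta_+,\ \lambda\in[0,2/\delta]}\mathbb E_{\nu^*}\Big[\big(A_r^\theta+\lambda A_c^\theta-\langle\omega_r^\theta+\lambda\omega_c^\theta,\psi_\theta\rangle\big)^2\Big].$$
Put $\varepsilon=\sqrt{\epsilon_{\rm bias}}$ and $\bar\varepsilon=18\varepsilon\,(2+\log_2(1+1/\varepsilon))^2$, with $\bar\varepsilon=0$ when $\varepsilon=0$.

**Comments on the assumptions.** These are the policy assumptions of Xu et al. (2025) and Satheesh and Aggarwal (2026), with two relaxations. The Fisher matrix may be singular, and the last two conditions concern only $\Theta_+$. We make no critic assumption, and the algorithm does not know $\epsilon_{\rm bias}$.

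**Notation.** From now on $\theta$ is measured in units of $G_1/\mu$, and
$$G=\max\{1,\ G_1^2/\mu,\ G_1\sqrt{G_2}/\mu\}.$$
The score is then bounded by $G$ and is $G^2$-Lipschitz, while $\epsilon_{\rm bias}$ is unchanged. The symbol $\tilde O$ hides absolute constants and powers of $m$.

**Lemma 3 (A common direction).** Under Assumptions 1–4, every $\theta\in\Theta_+$ admits $v$ with $\|v\|\le1$ and
$$J_r(\theta)+\langle\nabla J_r(\theta),v\rangle\ge J_r^*-\varepsilon,\qquad J_c(\theta)+\langle\nabla J_c(\theta),v\rangle\ge-\delta\varepsilon .$$

*Proof.* Take $v=F_\theta^\dagger\mathbb E_{\nu^*}[\psi_\theta]$. Its norm is at most $G_1/\mu$ in the original units, hence at most one in ours. Stationarity of $\nu^*$ gives $\mathbb E_{\nu^*}[A_g^\theta]=J_g^*-J_g(\theta)$. Thus
$$J_g(\theta)+\langle\nabla J_g(\theta),v\rangle=J_g^*-b_g,\qquad b_g=\mathbb E_{\nu^*}\big[A_g^\theta-\langle\omega_g^\theta,\psi_\theta\rangle\big].$$
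By Jensen's inequality, $|b_r|\le\varepsilon$ and $|b_r+2b_c/\delta|\le\varepsilon$. Hence $|b_c|\le\delta\varepsilon$. ∎

## 5 Theoretical Analysis

### 5.1 Feasibility and Regret Bounds

**Theorem 4 (No infeasible policy).** Under Assumptions 1–3, run Algorithm 1 with any value $\mu>0$. With probability at least $1-p$,
$$J_c(\vartheta_t)>0\qquad\text{for every }t<T.$$

This statement needs neither Assumption 4 nor finiteness of $\tau$, $H$ or $\epsilon_{\rm bias}$.

**Theorem 5 (Regret).** Under Assumptions 1–4, with probability at least $1-p$, the conclusion of Theorem 4 holds and
$$\mathrm{Gap}_T\le T\bar\varepsilon+\tilde O\Big(\frac{G^2\tau^{3/2}}{\delta}\sqrt T+G\tau H+C_{\rm hit}\Big).\tag{8}$$
For $p=1/T$, the same bound holds for $\mathbb E[\mathrm{Reg}_T]$, and
$$\mathbb E\Big[-\sum_{t<T}c(s_t,a_t)\Big]\le\tilde O(G\tau^2+C_{\rm hit}).$$

**Proof Sketch.** Sound tests make the estimates in stage $j$ accurate to $\eta_j$. The slack then stays above $\delta2^{-j-1}$ and the gap stays below $3\cdot2^{-j}+\bar\varepsilon$. The stage uses $\tilde O(G^4L^34^j/\delta^2)$ rollout steps, and $L$ stays below $32\tau$. The short path requires only $\tilde O(G\tau)$ tests, each of $\tilde O(H)$ steps. Appendix E has the full proof.

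### 5.2 Lower Bounds

**Theorem 6 (The price of safety).** There is a family of two-state, two-action CMDPs with a common policy class that satisfies Assumptions 1–4 with $G_1=G_2=1$, $\mu=3/20$, $\delta=1/9$ and $\epsilon_{\rm bias}=0$. Fix $T$. Suppose that on every irreducible member, a learner executes only feasible parameters with probability at least $7/8$. Then each conclusion below holds with probability at least $5/8$.

(a) If the learner is not told $\mathcal R$, then $\mathrm{Gap}_T\ge3T/20$ on a member with one transient state, $C_{\rm hit}=1$ and $C_{\rm tar}=0$.

(b) Even if it is told $\mathcal R$, $\mathrm{Gap}_T\ge\min\{T,H\}/150$ on ergodic members with $\tau=1$, $C_{\rm tar}\le1$ and arbitrarily large $H$.

(c) Even if it is told $\mathcal R$, for each $\tau_0\in[1,T]$ we have $\mathrm{Gap}_T\ge\sqrt{\tau_0T}/25$ on an ergodic member with $\tau\le\tau_0$.

Consider ergodic CMDPs with $\epsilon_{\rm bias}=0$ and with $\tau$, $G$, $1/\delta$ bounded by sufficiently large constants. By Theorems 5 and 6, the best worst-case $\mathrm{Gap}_T$ on these instances, for learners that must be safe at all mixing times, is $\tilde\Theta(\min\{T,\sqrt T+H\})$. In particular, $C_{\rm hit}$ and $C_{\rm tar}$ alone do not determine the cost of safe learning.

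### 5.3 Other Kinds of Prior Knowledge

**Corollary 7.** Let Assumptions 1–4 hold.

(i) *A time bound in place of $\mathcal R$.* Suppose the learner knows $\bar\tau\ge1$ for which (1) holds for the chain on all of $\mathcal S$. Any $\bar\tau\ge\max\{1,C_{\rm hit}+C_{\rm tar}\}$ qualifies. Then, with probability at least $1-p$, a variant of Algorithm 1 executes only feasible policies and has
$$\mathrm{Gap}_T\le T\bar\varepsilon+\tilde O(G^2\bar\tau^{3/2}\sqrt T/\delta).$$
In a discounted CMDP with resets and normalized values, it reaches an $(\epsilon+\bar\varepsilon)$-optimal policy after $\tilde O(G^4(1-\gamma)^{-3}\delta^{-2}\epsilon^{-2})$ samples.

(ii) *Neither $\mathcal R$ nor a time bound.* Let $D=\lceil C_{\rm hit}\rceil+H$. A variant executes infeasible policies for $O(D^2\log^2(N+1))$ steps in expectation over the whole infinite run. Its $\mathbb E[\mathrm{Gap}_T]$ obeys (8), up to constant factors, with this quantity added and $m$ replaced by $\log(2T)$.

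(iii) *Unbounded time constants.* Suppose $\mathcal R$ is known but $\tau$ and $H$ may be infinite. For fixed $p$, with probability at least $1-p$, a variant executes only feasible policies and has $\mathrm{Gap}_T\le T\bar\varepsilon+O(T^{1-1/(12NG)})$. The hidden constant depends on the instance and on $p$.

## 6 Conclusion

With general parameterization, order-optimal average-reward regret is compatible with feasibility of every executed policy. It suffices to know either the recurrent class or a bound on the time scale. With only the former, an additive hitting time must be paid. With neither, the two goals cannot both be guaranteed, although the expected number of infeasible steps can be kept finite.

## Appendix A. Related Works

### A.1 Average-Reward Constrained MDPs

Bai et al. (2024), Xu et al. (2025) and Satheesh and Aggarwal (2026) develop primal-dual methods for general parameterizations, and Naskar and Aggarwal (2026) treat neural critics. Yu et al. (2026) obtain $\tilde O(\sqrt T)$ bounds through state augmentation. Agarwal et al. (2022) and Wei et al. (2022) reach zero violation in tabular models. All these guarantees concern sums or averages over time. Last-iterate results such as Lu et al. (2026) concern the final policy. Zheng and Ratliff (2020) keep every policy feasible in a tabular model with known transitions.

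### A.2 Feasible Iterates

A strictly feasible starting policy is the usual hypothesis in tabular episodic safe exploration (Liu et al., 2021; Zuo and Stradi, 2026). The closest parameterized result is the log-barrier method of Ni and Kamgarpour (2025).

The ingredients of (6) and (7) have precedents. Linearized constraints appear in Achiam et al. (2017). Limiting the rate at which slack decays is the principle behind Muehlebach and Jordan (2022) and Allibhoy and Cortés (2024), and Mestres et al. (2025) apply it to reinforcement learning. Update (7) is the recursive estimator of Nguyen et al. (2017) and Fang et al. (2018), with importance weights as in Xu et al. (2020). Fatkhullin et al. (2023) combine normalized steps with variance reduction to reach $\tilde O(\epsilon^{-2})$ without constraints. We add the matching of slack to gap, which preserves that rate with feasible iterates.

### A.3 Unknown Mixing Times

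Hsu et al. (2019) and Wolfer and Kontorovich (2019) build confidence intervals for mixing parameters from an estimated transition matrix. Lemma 1 provides only a one-sided certificate, which is all that safety requires. The need to account for unseen states is familiar from exact simulation (Asmussen et al., 1992; Propp and Wilson, 1998). Theorem 6(a,b) turns it into a regret lower bound.

## Appendix B. Algorithm

**Algorithm 1: Certified Feasible-Direction Policy Gradient.** The inputs are $\theta_0,\delta,G,\mathcal R,T,p$. The run stops after $T$ environment steps.

1. Follow $\pi_{\theta_0}$ until the state lies in $\mathcal R$.
2. For each *level* $L=1,2,4,\dots$, set $\theta\leftarrow\theta_0$ and clear the *anchor*. For each stage $j=1,2,\dots$:
   - Call Guard. Initialize $\hat z_r,\hat z_c$ from $K_j$ rollouts under $\theta$.
   - Repeat $K_j$ times: call Guard, compute (6), take one rollout under $\theta$, and apply (7).

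**Guard.** If there is no anchor, or $\theta$ is farther than $1/(8mLG)$ from it, run the test at $(\theta,L)$. On acceptance, $\theta$ becomes the anchor. On rejection, go to the next level.

## Appendix C. Consensus Test Analysis

*Proof of Lemma 1.* Write $\bar P=\bar P_\theta$ and $d=d_\theta$. By the strong Markov property, given everything before a sweep, $\sigma(x)$ has law $\bar P(x,\cdot)$ for each $x$. Values at different $x$ may be dependent.

The $i$th update of a trial is therefore $f_i=M_if_{i-1}$, where $M_i$ is a random stochastic matrix with conditional mean $\bar P$. The product $M=M_m\cdots M_1$ has mean $W_\theta$ and is independent of $f_0$.

(a) Convexity gives $\mathbb E\varrho(M)\ge\varrho(W_\theta)>1/4$. Since $\varrho\le1$, the event $\varrho(M)>1/8$ has probability at least $1/8$. On this event there are $x,x',y$ with
$$|M(x,y)-M(x',y)|>1/(4N).$$
Flipping $f_0(y)$ changes $f_m(x)-f_m(x')$ by more than $1/(2N)$, so at least one of its two signs makes the trial fail. Each trial thus fails with conditional probability at least $1/16$. The test accepts with probability at most $(15/16)^{16m}\le\xi$.

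(b) Lemma 8 gives $\varrho(\bar P)\le1/8$. Since $d$ is a mixture of the rows of $\bar P$, we have $\|\bar P(x,\cdot)-d\|_1\le1/4$. Let $f$ have mean zero under $d$. By Cauchy–Schwarz,
$$(\bar Pf(x))^2\le\frac14\sum_y\big(\bar P(x,y)+d(y)\big)f(y)^2 .$$
Averaging over $x\sim d$ gives $\sum_xd(x)(\bar Pf(x))^2\le\frac12\mathrm{Var}_d(f)$.

For each $x$, the states $\sigma(x)$ and $\sigma'(x)$ are conditionally independent. Hence
$$\mathbb E\,\mathrm{Var}_d(M_if)\le\sum_xd(x)\Big[\tfrac12\bar P(f^2)(x)+\tfrac12(\bar Pf(x))^2\Big]\le\tfrac34\mathrm{Var}_d(f).$$
Adding a constant to $f$ changes neither variance, so $\mathbb E\,\mathrm{Var}_d(f_m)\le\xi$. Lemma 8 gives $\mathrm{sp}(f_m)^2\le2H\,\mathrm{Var}_d(f_m)$ and $N\le H$. By Markov's inequality, the trial fails with probability at most $32N^2H\xi\le32H^3\xi$.

(c) From any state of $\mathcal R$, a given $y\in\mathcal R$ is missed for $2H$ steps with probability at most $1/2$. Iterate this $m$ times and take a union bound over $y$. ∎

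## Appendix D. Rollout Analysis

*Proof of Lemma 2.* Let $Z^0$ be $Z_g$ without the indicator, and write $\Psi=\Psi(\theta)$ and $w=w(\theta')$.

**Size.** Let $b\ge\max\{\|\Psi\|,G\sqrt\ell\}$. We have $|\log w|\le\ell G\alpha\le1$, so $w\le3$. Taylor's theorem gives
$$|w-1|\le2|\log w|\le2b\alpha+\ell G^2\alpha^2\le3b\alpha .$$
Also $\|(1,\Psi)\|\le2b$ and $\|\Psi(\theta')-\Psi\|\le\ell G^2\alpha\le b^2\alpha$. The identity
$$Z^0(\theta')-Z^0(\theta)=g(s_n,a_n)\big[(w-1)(1,\Psi)+w\,(0,\Psi(\theta')-\Psi)\big]$$
then yields
$$\|Z^0(\theta)\|\le2b,\qquad\|Z^0(\theta')-Z^0(\theta)\|\le9b^2\alpha.\tag{9}$$
Taking $b=B$ when the indicator is one proves (2). The choice $b=\ell G$ is always valid.

**Bias without the indicator.** Let $x$ be the starting state and put $\phi_\theta=W_\theta^mg^\theta$. A change of measure gives $\mathbb E[g(s_n,a_n)w(\theta')]=\phi_{\theta'}(x)$. Differentiating this finite sum gives
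$$\mathbb EZ^0(\theta')=\big(\phi_{\theta'}(x),\nabla\phi_{\theta'}(x)\big).$$

Consider any parameter with $\varrho(W)\le1/2$, and drop it from the notation. Then $J_g=d\phi$ and $|\phi(x)-J_g|\le\mathrm{sp}(\phi)\le2\xi$. Let a dot denote the derivative along a unit vector. We have
$$\dot\phi=\sum_{i=0}^{m-1}W^i\dot WW^{m-1-i}g^\theta+W^m\dot g^\theta .$$
By Lemma 9,
$$\mathrm{sp}(\dot\phi)\le m\cdot mLG\cdot2^{1-m}\cdot2+2G\,2^{-m}\le6\ell G\xi .$$
The stationary distribution of a unichain matrix is a smooth function of its entries. From $\dot d=\dot dW+d\dot W$ we get $\|\dot d\|_1\le2mLG$. Hence
$$|\dot\phi(x)-\dot J_g|\le\mathrm{sp}(\dot\phi)+\tfrac12\|\dot d\|_1\mathrm{sp}(\phi)\le8\ell G\xi .$$
So $\|\mathbb EZ^0-z_g\|\le10\ell G\xi$ at both $\theta$ and $\theta'$. Combined with (9) for $b=\ell G$, this proves (5).

**Effect of the indicator.** Given $n$, the vector $\Psi$ is a sum of at most $\ell$ martingale differences of norm at most $G$. Lemma 10 gives $\Pr(\|\Psi\|>B)\le2\xi$. By (9) with $b=\ell G$, the indicator changes the mean in (3) by at most $4\ell G\xi$. It changes the mean in (4) by at most $18\ell^2G^2\alpha\xi\le18\ell G\xi$. This proves (3) and (4). ∎

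## Appendix E. Unichain CMDP Regret Analysis

### E.1 Accuracy of the Estimates

The definitions imply
$$\alpha_j\le1/K_j,\qquad(1-\alpha_j)^{K_j}=\tfrac12,\qquad K_j\ge\max\{4^j,\ 18\ell^2G^2/\eta_j\}.\tag{10}$$
A stage that makes a move before time $T$ has $K_j\le T$, and therefore $\ell G\le T\eta_j$. At most $m$ stages of a level begin before time $T$. An abandoned level lasts at least $L$ steps, so at most $m$ levels begin. In one stage the parameter travels a distance of at most one.

Within a stage, $\hat z_g$ is a running sum of at most $2K_j$ terms. By (2) and (10), each has norm at most $9B^2/K_j$. Subtracting conditional means gives a martingale with increments of norm at most $18B^2/K_j$. We freeze it if the level is abandoned. By Lemma 10, its norm ever reaches $\eta_j/2$ with probability at most
$$2\exp\Big(-\frac{\eta_j^2K_j}{72^2B^4}\Big)\le2\xi .$$

Let $\mathcal E$ be the event that, before time $T$, none of these martingales reaches its threshold and no test accepts a parameter with $\varrho(W_\theta)>1/4$. There are at most $T$ stages and $T$ tests, so $\Pr(\mathcal E^c)\le5T\xi$.

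Assume $\mathcal E$. When Guard returns, $\theta$ is within $1/(8mLG)$ of an accepted anchor. By (10), $\alpha_j\le1/(8mLG)$. Lemma 9 then gives $\varrho(W_{\theta'})\le1/2$ on the ball of radius $\alpha_j$ around $\theta$. Thus (3)–(5) apply to every rollout.

At any move, the accumulated bias of $\hat z_g$ is at most
$$(14+38T)\ell G\xi\le52T^2\xi\eta_j\le\eta_j/2 .$$
The right side of (5) is at most $\eta_j/2+20T\xi\eta_j\le\eta_j$. Integrating the gradient from $\theta$ to $\theta^+$, we find that every move satisfies
$$\|\hat z_g-z_g(\theta)\|\le\eta_j,\qquad J_g(\theta^+)\ge J_g(\theta)+\alpha_j\langle\nabla J_g(\theta),u\rangle-\alpha_j\eta_j.\tag{11}$$

### E.2 Proof of Theorem 4

Assume $\mathcal E$ and fix a level. Consider a move from a feasible $\theta$. By (11), $u=0$ is admissible in (6). So the selected $u$ is admissible and has $\langle\hat\nabla_r,u\rangle\ge0$. Admissibility and (11) give $J_c(\theta)+\langle\nabla J_c(\theta),u\rangle\ge-5\eta_j$. Therefore
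$$J_c(\theta^+)\ge(1-\alpha_j)J_c(\theta)-6\alpha_j\eta_j,\qquad J_r(\theta^+)\ge J_r(\theta)-2\alpha_j\eta_j.\tag{12}$$

Put $\beta_j=\delta2^{-j}(1+1/j)$. Then $\beta_1=\delta$ and $\beta_j/2-3\eta_j=\beta_{j+1}$. Suppose stage $j$ starts with $J_c\ge\beta_j$. By induction on $k\le K_j$, after $k$ moves,
$$J_c\ge(1-\alpha_j)^k\beta_j-6\eta_j\big(1-(1-\alpha_j)^k\big)\ge\beta_{j+1}>0 .$$
Each level starts at $\theta_0$, so induction on $j$ shows that all iterates are strictly feasible. Tests and rollouts execute only iterates. Since $5T\xi\le p$, the theorem follows. ∎

By (12), the total decrease of $J_r$ within a level, from the start of stage $j$ onward, is at most
$$2\sum_{i\ge j}\eta_i\le\delta2^{-j}/3.\tag{13}$$
Hence, on $\mathcal E$, all iterates lie in $\Theta_+$.

### E.3 Proof of Theorem 5

**Gap within a stage.** Assume $\mathcal E$ and fix a level. Write $\Gamma(\theta)=J_r^*-J_r(\theta)$, and let $\Gamma_j$ be its value at the start of stage $j$. Let $j_*$ be the first $j$ with $\eta_j<\delta\varepsilon$, with $j_*=\infty$ if $\varepsilon=0$.

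For $j<j_*$, the vector $v$ of Lemma 3 is admissible in (6), because
$$\hat J_c+\langle\hat\nabla_c,v\rangle\ge-\delta\varepsilon-2\eta_j\ge-3\eta_j .$$
Optimality of $u$ gives $\langle\nabla J_r(\theta),u\rangle\ge\Gamma(\theta)-\varepsilon-2\eta_j$. By (11) and $\varepsilon\le\eta_j/\delta$,
$$\Gamma(\theta^+)\le(1-\alpha_j)\Gamma(\theta)+4\alpha_j\eta_j/\delta .$$
Iterating over the stage yields
$$2^j\Gamma_{j+1}\le2^{j-1}\Gamma_j+\frac1{3j(j+1)} .$$
Since $\Gamma_1\le1$, we obtain $\Gamma_j\le\frac83\,2^{-j}$ for $j\le j_*$. By (13), every iterate of any stage $j$ has gap at most $3\cdot2^{-\min\{j,j_*\}}$.

If $\varepsilon>0$, then $2^{-j_*}<6j_*(j_*+1)\varepsilon$ and $j_*\le\lceil\log_2(1+1/\varepsilon)\rceil$. Thus, throughout stage $j$,
$$\Gamma(\theta)\le3\cdot2^{-j}+\bar\varepsilon.\tag{14}$$

**Counting steps.** If $H>T$, then (8) is trivial. Otherwise we exclude three more events before time $T$:

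- A trial fails at some $\theta\in\Theta_+$ with $L\ge16\tau$.
- A sweep at some $\theta\in\Theta_+$ takes more than $2Hm+L$ steps.
- Entering $\mathcal R$ takes more than $2\lceil C_{\rm hit}\rceil m$ steps.

By Lemma 1 and Markov's inequality, their probabilities are at most $32T^4\xi$, $T^2\xi$ and $\xi$. Together with $\mathcal E^c$, the total is at most $39T^4\xi\le p$.

Outside these events, a level with $L\ge16\tau$ is never abandoned, so $L<32\tau$ throughout. The rollouts of stage $j$ take at most $\min\{T,2K_j\ell\}\le\sqrt{2K_j\ell T}$ steps. By (14), their contribution beyond $\bar\varepsilon$ per step is at most
$$3\cdot2^{-j}\sqrt{2K_j\ell T}=\tilde O\big(G^2L^{3/2}\sqrt T/\delta\big).$$
There are at most $m^2$ stages in total.

The path within a level has length at most $m$, so the level runs at most $1+8m^2LG$ tests. Each takes at most $32m^2(2Hm+L)$ steps. Since $\tau\le H$, all tests together take $\tilde O(G\tau H)$ steps. Each of these steps, and each step before entering $\mathcal R$, adds at most one to $\mathrm{Gap}_T$. This proves (8).

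**Realized rewards and costs.** Take $p=1/T$. Following Satheesh and Aggarwal (2026), we telescope value functions and use their continuity in $\theta$.

Normalize $V^\theta=V_g^\theta$ to vanish at a fixed state of $\mathcal R$, and restrict it to $\mathcal R$. For $\theta\in\Theta_+$, (1) gives $\|V^\theta\|_\infty\le\mathrm{sp}(V^\theta)\le2\tau$. For $\theta,\theta'\in\Theta_+$,
$$(I-P_{\theta'})(V^{\theta'}-V^\theta)=g^{\theta'}-g^\theta+(P_{\theta'}-P_\theta)V^\theta+\text{constant}.$$
By Lemma 9, the right side has span at most $4G\tau\|\theta'-\theta\|$. Hence $\|V^{\theta'}-V^\theta\|_\infty\le4G\tau^2\|\theta'-\theta\|$.

Let $t_0$ be the time of entry into $\mathcal R$. Let $t_1$ be the smaller of $T$ and the first time with $\vartheta_t\notin\Theta_+$. For $t_0\le t<t_1$, the Poisson equation shows that
$$J_g(\vartheta_t)-g(s_t,a_t)\qquad\text{and}\qquad V^{\vartheta_t}(s_{t+1})-V^{\vartheta_t}(s_t)$$
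have the same conditional mean. The whole parameter path, including restarts, has length at most $2m^2$. So the second expression sums to at most $4\tau+8G\tau^2m^2$ in absolute value. Finally, $\mathbb Et_0\le C_{\rm hit}$ and $\Pr(t_1<T)\le1/T$. Therefore
$$\Big|\mathbb E\sum_{t<T}\big(J_g(\vartheta_t)-g(s_t,a_t)\big)\Big|=\tilde O(G\tau^2+C_{\rm hit}).$$
Combine this with (8) for $g=r$, and with Theorem 4 for $g=c$. The failure event adds at most one in each case. ∎

### E.4 Proof of Corollary 7

(i) Work on $\mathcal S$ in place of $\mathcal R$, fix $L=\lceil8\bar\tau\rceil$, and omit Step 1 and Guard. The proof of Lemma 2 does not use irreducibility. By Lemma 8, every $\theta\in\Theta_+$ has $\varrho(W_\theta)\le1/4$. Thus each iterate serves as its own anchor, and (11)–(14) follow by a joint induction. The count of rollout steps gives the bound on $\mathrm{Gap}_T$.

Normalized discounted values with initial law $\rho$ are average values for the kernel $\gamma P+(1-\gamma)\rho$, which resets can simulate. The induced matrices have $\varrho\le\gamma$, so $\bar\tau=1/(1-\gamma)$ is valid. By (14), it suffices to reach stage $\lceil\log_2(3/\epsilon)\rceil$. Summing $2K_j\ell$ over the earlier stages gives the sample bound.

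(ii) Use epochs $i=1,2,\dots$ of length $4^i$. Each epoch first follows $\pi_{\theta_0}$ for $2^i$ steps, and guesses that $\mathcal R$ is the set of states seen in the second half of those steps. It then runs Algorithm 1 with this guess, horizon $4^i$ and $p=8^{-i}$ until the epoch ends. If a state outside the guess appears, it returns to $\theta_0$ for the rest of the epoch.

As in Lemma 1(c), the guess is wrong with probability at most
$$q_i=\min\big\{1,\ (N+1)2^{-\lfloor2^{i-2}/D\rfloor}\big\}.$$
Epochs with a wrong guess or a failed guarantee occupy an expected time of at most
$$\sum_i4^i(q_i+8^{-i})=O(D^2\log^2(N+1)).$$
Theorem 5 applies to the other epochs. Epochs begun before time $T$ have $4^i\le4T$, and their initial phases take $O(\sqrt T)$ steps in total. Summing (8) proves the claim.

(iii) Freeze the parameter once some level has completed $J=\lfloor\ln T/(8NG)\rfloor$ stages. All iterates then lie within distance $J$ of $\theta_0$. Each nonzero entry of $P_\theta$ is therefore within a factor $e^{GJ}$ of its value at $\theta_0$.

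By the tree formula for mean first passage times (Pitman and Tang, 2018), $\mathbb E_x[T_y]$ in an irreducible $N$-state chain is a ratio of two polynomials in the transition probabilities. Both have nonnegative coefficients and degree at most $N$. Hitting times thus grow by a factor of at most $e^{2NGJ}\le T^{1/4}$.

The proof of (8) uses $\tau$ and $H$ only at iterates, and $C_{\rm hit}$ only at $\theta_0$. It therefore applies with $\tau\le H=O(T^{1/4})$. Using (14) after freezing gives
$$\mathrm{Gap}_T\le T\bar\varepsilon+3T2^{-J}+\tilde O(T^{7/8}),$$
with instance-dependent constants. Finally, $2^{-J}\le2T^{-1/(12NG)}$ and $7/8<1-1/(12NG)$. ∎

## Appendix F. Lower Bound Analysis

*Proof of Theorem 6.* The CMDP $\mathcal M(\zeta,\zeta')$ has states $\{1,2\}$ and actions $\{0,1\}$, and it starts in state 1.

| State | $r(s,a)$ | $c(s,a)$ | Probability of changing state | $\pi_\theta(1\mid s)$ |
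|---|---|---|---|---|
| 1 | $a$ | $3/4-a$ | $\zeta a$ | $q=1/(1+e^{-\theta})$ |
| 2 | $0$ | $-1$ | $\zeta'$ | $1/2$ |

The family consists of all choices with $\zeta'\in(0,1]$ and $b=\zeta/\zeta'\in[0,1/4]$. We take $\theta_0=0$. The stationary mass of state 1 is $1/(1+bq)$, so
$$J_r=\frac q{1+bq},\qquad J_c=\frac{3/4-(1+b)q}{1+bq}.$$
Feasibility means $q\le3/(4+4b)$. The comparator is the optimal policy, with $J_r^*=3/(4+7b)$.

At $\theta_0$ we have $J_c\ge1/9$ and $J_r\ge4/9$. Hence $q\in[1/3,3/4]$ on $\Theta_+$, and there
$$F_\theta=\frac{q(1-q)}{1+bq}\ge\frac3{20}.$$
The score is $\mathbb I\{s=1\}(a-q)$. Both advantages are multiples of it, so $\epsilon_{\rm bias}=0$. For $\zeta>0$, Kemeny's constant and the best constant in (1) at $\theta$ both equal $1/(\zeta q+\zeta')$.

(a) In $\mathcal M(\zeta,4\zeta)$, feasibility means $q\le3/5$. The laws of the first $T$ steps in this instance and in $\mathcal M(0,1)$ differ by at most $\zeta T$ in total variation. Let $\zeta\to0$. In $\mathcal M(0,1)$, the learner must then keep $q\le3/5$ with probability at least $7/8$. Each such step loses at least $3/4-3/5=3/20$.

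(b) Let $0<\zeta\le1/28$. The ergodic instance $\mathcal M(\zeta,1)$ has $\tau=1$, $C_{\rm tar}\le1$, $J_r^*\ge7/10$ and $2/\zeta\le H\le3/\zeta+2$. It generates the same law as $\mathcal M(\zeta,4\zeta)$ until state 2 is first visited.

Put $n=\min\{T,\lfloor1/(4\zeta)\rfloor\}$. Consider the event that the first $n$ steps avoid state 2 and all use $q\le3/5$. Its probability is the same in both instances, and it is at least $7/8-\zeta n\ge5/8$. On this event, in $\mathcal M(\zeta,1)$,
$$\mathrm{Gap}_T\ge n/10\ge\min\{T,H\}/150 .$$

(c) Let $\zeta'=1/\tau_0$ and $\Delta=\frac1{10}\sqrt{\tau_0/T}$. Compare the instances with $b_1=1/8$ and $b_2=1/8+\Delta$, and write $\zeta_i=b_i\zeta'$. By the chain rule, the divergence between their trajectory laws is at most
$$T\,\frac{(\zeta_1-\zeta_2)^2}{\zeta_2(1-\zeta_2)}\le\frac{32T\Delta^2}{3\tau_0}\le\frac18 .$$
By Pinsker's inequality, their total variation distance is at most $1/4$. Safety in the second instance then forces $q\le3/(4+4b_2)$ at all times in the first, with probability at least $5/8$. Each such step loses at least
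$$\frac3{4+7b_1}-\frac3{4+7b_1+4\Delta}\ge\frac{2\Delta}5 .$$
Summing over $T$ steps proves (c). All instances used in (b) and (c) have $\mathcal R=\{1,2\}$, so revealing $\mathcal R$ does not help. ∎

## Appendix G. Auxiliary Lemmas

**Lemma 8 (Time constants).** For $\theta\in\Theta_+$, we have $\varrho(\bar P_\theta)\le2\tau/L$ and $\min_{x\in\mathcal R}d_\theta(x)\ge1/H$, so $N\le H$. Moreover, $\tau\le\max\{1,C_{\rm tar}\}\le H$. If every $P_\theta$ mixes to total variation $1/4$ within $t_{\rm mix}\ge1$ steps, then $\tau\le2t_{\rm mix}$. On all of $\mathcal S$, (1) holds with constant $C_{\rm hit}+C_{\rm tar}$, and any valid constant $\bar\tau$ gives $\varrho(\bar P_\theta)\le2\bar\tau/L$.

*Proof.* Any $f$ with $d_\theta f=0$ can be written as $h-P_\theta h$. Then $\bar P_\theta f=(h-P_\theta^Lh)/L$ has span at most $2\tau\,\mathrm{sp}(f)/L$. The same argument works on $\mathcal S$. The bound on $d_\theta$ follows from Kac's return time formula.

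For $f=h-P_\theta h$ and $y\in\mathcal R$, optional stopping gives
$$h(x)-h(y)=\mathbb E_x\sum_{t<T_y}f(s_t).$$
Average over $y\sim d_\theta$, and note that $\min f\le0\le\max f$. This gives $C\min f\le h(x)-d_\theta h\le C\max f$, with $C=C_{\rm tar}$ on $\mathcal R$ and $C=C_{\rm hit}+C_{\rm tar}$ on $\mathcal S$. The inequality $C_{\rm tar}\le H$ is immediate.

In the aperiodic case, $h-d_\theta h=\sum_{t\ge0}P_\theta^tf$ and $\varrho(P_\theta^{t_{\rm mix}})\le1/2$. Summing the spans gives $\tau\le2t_{\rm mix}$. ∎

**Lemma 9 (Perturbation).** Along any unit direction, $|\dot g^\theta|\le G$. The rows of $\dot P_\theta$ and $\dot W_\theta$ sum to zero and have $\ell_1$ norm at most $G$ and $mLG$, respectively. Consequently $\mathrm{sp}(\dot P_\theta f)\le G\,\mathrm{sp}(f)$, $\mathrm{sp}(\dot W_\theta f)\le mLG\,\mathrm{sp}(f)$, and $\varrho(W_\theta)$ is $mLG$-Lipschitz in $\theta$.

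*Proof.* We have $\sum_a|\dot\pi_\theta(a|s)|\le G$, which gives the bounds for $g^\theta$ and $P_\theta$. The matrix $W_\theta$ is a fixed mixture of powers $P_\theta^t$ with $t\le mL$, so the product rule gives its bound. For the rest, use $|\upsilon f|\le\frac12\|\upsilon\|_1\mathrm{sp}(f)$ for zero-sum $\upsilon$. ∎

**Lemma 10 (Pinelis, 1994, Theorem 3.5).** Let $(X_k)$ be a martingale in Euclidean space with $X_0=0$ and increments of norm at most $b$. Then
$$\Pr\Big(\max_{k\le n}\|X_k\|\ge x\Big)\le2\exp\Big(-\frac{x^2}{2nb^2}\Big).$$

## Appendix H. Limitations and Future Work

The bounds match in $T$ and $H$ up to logarithms, but not in $\tau$. The leading term has $\tau^{3/2}$ against a lower bound of $\tau^{1/2}$, and the additive term has an extra factor $\tau$. The logarithmic factors are large, and the exponent in Corollary 7(iii) is close to one.

The method needs a strictly feasible start, the constants $\delta,G_1,G_2,\mu$, and $O(N)$ memory for the test. Feasibility here means that each executed policy satisfies the long-run average constraint. It does not restrict the cost of an individual transition. Finally, bounded scores make the recurrent class independent of $\theta$. Safe learning with policy classes whose support changes remains open.
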